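# Nonparametric Causal Structure Learning for Latent Intervened Data under Arbitrary Domain Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

A time series may move among finitely many interventional domains whose indexes are never observed. Liu and Kuang (2023) showed that the true structure asymptotically outscores each fixed wrong candidate. That comparison does not control the maximizer of the score, and we show that no estimator is consistent under their assumptions alone. We give a score whose global maximizer is consistent from one trajectory, with no noise model and no model for the indexes. For generic analytic mechanisms it always recovers the Markov equivalence class. It recovers the number of domains when every two domains differ at two suitably non-nested variables. With three such variables it also recovers the domain distributions and the $\mathcal I$-Markov equivalence class. Both thresholds are independent of the number of domains, and both are exact on a large class of graphs that includes all graphs without v-structures.

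## 1. Introduction

Interventions refine the Markov equivalence class (MEC) of a causal graph to the $\mathcal I$-MEC (Yang et al., 2018). Using them normally requires knowing which sample came from which domain. Liu and Kuang (2023) introduced *latent intervened non-stationary data*, where the domain indexes are hidden, their dynamics are unrestricted, and the observational domain may be absent.

Their main result, Theorem 5.10, compares the score of the truth with that of a given graph, target family and sample partition. The law of large numbers in its proof (their Equation (24)) applies to partitions chosen independently of the samples. A learned partition is not of this kind, and Example 6.1 shows that no other estimator can close the gap under the same assumptions. Later work obtains identifiability by requiring Gaussian or exponential-family noise.

This leaves two questions. ***When can the domains be recovered with neither a noise model nor a model of the indexes?*** And ***what can be learned about the graph otherwise?*** Our contributions are the following.

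1. We prove a guarantee for **every global maximizer** of a new score. It is uniform over index sequences, allows instantaneous and lagged effects, and has exponentially small error probability (Theorem 5.6).
2. **For causal structure**, the MEC is recovered for every graph and target family. The $\mathcal I$-MEC is recovered under a graphical condition on the targets.
3. **For domains**, we give graphical conditions for recovering their number and their distributions. They are necessary and sufficient on *forest-like* graphs (Theorem 5.7).

The price is analyticity, a compact model class, and a genericity condition. We prove that the genericity condition holds for almost every model in an infinite-dimensional family.

## 2. Related Works

**Structure learning from multiple domains.** Yang et al. (2018) characterize the $\mathcal I$-MEC, and Brouillard et al. (2020) identify it with a score, both from labelled domains. Kumar et al. (2024) unmix single-node interventions in linear Gaussian models. They recover the $\mathcal I$-MEC from independent samples together with observational data.

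**Structure learning for non-stationary data.** Balsells-Rodas et al. (2026) identify switching models with analytic Gaussian transitions. Hulsman et al. (2026) allow instantaneous effects and exponential-family noise. These results need no graphical condition, because the permitted densities are linearly independent. Our nonparametric models lack that property. Parametric models can fail our genericity condition, so neither kind of result contains the other.

**Mixtures of graphical models.** Three conditionally independent measurements identify a nonparametric mixture under linear independence (Hall & Zhou, 2003; Allman et al., 2009). Hu and Shum (2012) treat Markov chains with a latent state. Stanghellini and Vantaggi (2013) characterize local identifiability for discrete undirected models with one binary hidden variable.

For discrete Bayesian networks, Gordon et al. (2023) identify the components when the graph is known, and Mazaheri et al. (2023) recover the MEC. Both need a number of well-separated vertices that grows with the number of components. Here the graph is unknown, mechanisms may be shared, and three targets per pair of domains can suffice even when they are adjacent.

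**Proof techniques.** Using low rank in place of conditional independence is an idea of Anandkumar et al. (2012) and Mazaheri et al. (2023). Lemmas A.1 and A.2 adapt the substitution method for tensor rank (Bürgisser et al., 1997) and the permutation argument of Kruskal (1977) to overlapping factors. For disjoint factors, Lovitz and Petrov (2023) prove a more general uniqueness theorem. Lemma A.3 adapts the reindexing argument for exchangeable arrays (Kallenberg, 2005) to transcendence degree.

## 3. Non-stationarity from Latent Interventions

**Data generating process.** Let $x_t\in J^d$, where $J=\mathbb R$ or $J=[0,1]$. The *context* is $u_t=(x_{t-P+1},\dots,x_{t-1})$, which is empty if $P=1$. Write $U$ for the set of lagged variables, $V=[d]\cup U$, and $z=(u,x)\in J^V$. The causal graph $\mathcal G^*$ is a DAG on $V$ whose edges all point into $[d]$. The *family* of $j\in[d]$ is $F_j=\{j\}\cup\mathrm{Pa}^*_j$.

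**Domains.** There are $K$ domains with targets $I_1,\dots,I_K\subseteq[d]$, at most one of them empty. The targets are conservative: every node is missed by some $I_k$.

Node $j$ has an observational mechanism $f_{j0}$ and a further mechanism $f_{jk}$ for each $k$ with $j\in I_k$. These are positive conditional densities of $x_j$ given its parents, and $\Phi_j$ denotes their collection. Domain $k$ has the *kernel*

$$p_k(x\mid u)=\prod_{j\in I_k}f_{jk}(z_{F_j})\prod_{j\notin I_k}f_{j0}(z_{F_j}).$$

Thus domains $k\ne l$ use different mechanisms exactly on $D^*_{kl}=I_k\cup I_l$.

**Non-stationarity.** Given the past, $x_t$ has density $p_{e_t}(\cdot\mid u_t)$. The hidden indexes $e_t\in[K]$ form an arbitrary sequence. Random indexes that are independent of the noise are covered by conditioning. The first $2P-2$ observations receive non-positive time indexes, and averages run over $t=1,\dots,T$.

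## 4. Learning without a Sample Partition

### 4.1. Model and score

**Model.** Fix a bound $N_c\ge K$ and a class $\mathcal F$ of kernels. A *candidate* consists of kernels $q_1,\dots,q_{K'}\in\mathcal F$ with $K'\le N_c$, a DAG $\mathcal G$ of the above form, and a partition $\Pi_j$ of $[K']$ for each $j\in[d]$. For all contexts and almost all $x$, we require:

- each $q_l$ is the product over $j$ of its conditionals $q_l(x_j\mid x_{\mathrm{Pa}_j\cap[d]},u)$;
- this conditional is unchanged when a lagged non-parent of $j$ is altered, or when $l$ moves within its block of $\Pi_j$.

Let $D_{lm}$ be the set of $j$ for which $l$ and $m$ lie in different blocks of $\Pi_j$.

**Score.** Let $\widehat M_T$ be the empirical law of $(u_t,x_t)$. Let $\mathcal M(q)$ be the set of measures $\sum_l\nu_l(du)\,q_l(x\mid u)\,dx$, where the $\nu_l$ are nonnegative with total mass at most one. These weights may depend on the context, which accommodates any index dynamics.

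Take compactly supported functions $\psi_1,\psi_2,\dots$ dense in the unit ball of $C_0(J^V)$, and put $\|\mu\|^2=\sum_i2^{-i}(\int\psi_i\,d\mu)^2$. Give each candidate the quadruple

$$\Big(\#\text{edges of }\mathcal G,\ \ \#\text{v-structures of }\mathcal G,\ \ K',\ \ \sum_{l<m}|D_{lm}|\Big).$$

Let $r\ge1$ be its lexicographic position among the finitely many possible quadruples, and let $r^*$ be the value for the truth. We maximize

$$\mathcal S(q,\mathcal G,\Pi)=-\inf_{M\in\mathcal M(q)}\|\widehat M_T-M\|-\lambda r. \tag{1}$$

### 4.2. Recovering domains

Since all kernels are positive, individual indexes cannot in general be recovered with vanishing error. As in Liu and Kuang (2023), the goal is the distribution of each domain. We obtain locally uniform convergence of the kernels. For $J=[0,1]$ this implies convergence in Kullback–Leibler divergence, uniformly in the context.

## 5. Analysis on Identifiability

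### 5.1. Preliminary

**Equivalence.** Let $\mathcal G^{kl}$ be $\mathcal G$ with an extra vertex $\zeta$ pointing to every node of $D_{kl}$. For conservative targets, two DAGs are $\mathcal I$-Markov equivalent exactly when these augmented graphs have the same skeleton and v-structures for every pair $k\ne l$ (Yang et al., 2018, Theorem 3.14).

**Nesting.** Node $i$ is *nested* in node $j$ if $F_i\subseteq F_j$. A partial order is a *forest order* if the elements below any given element form a chain.

**Definition 5.1.** The targets are *$s$-spread* if some forest order on $[d]$ extends the nesting order and has $s$ pairwise incomparable nodes in every $D^*_{kl}$. The graph is *forest-like* if nesting is itself a forest order.

In any graph, the targets are $s$-spread if every $D^*_{kl}$ contains $s$ nodes that are nested in no other node. To see this, arrange the non-maximal nodes in a chain and put all maximal nodes directly above it.

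In a forest-like graph, $s$-spread just means that every $D^*_{kl}$ contains $s$ pairwise non-nested nodes.

### 5.2. Faithfulness conditions with latent domains

**Assumption 5.2 (model class).** The members of $\mathcal F$ are positive and real-analytic in $(u,x)$. The class is compact under locally uniform convergence and contains $p_1,\dots,p_K$.

The next assumption is the invariance clause of Liu and Kuang's faithfulness condition.

**Assumption 5.3 (invariance).** Let $k\ne l$, $j\in[d]$ and $C\subseteq[d]\setminus\{j\}$. If $p_k(x_j\mid x_C,u)=p_l(x_j\mid x_C,u)$ almost everywhere, then $C\cup U$ d-separates $j$ from $\zeta$ in $(\mathcal G^*)^{kl}$.

A *grid* is a product of finite subsets of $J$, one for each variable. "Almost every grid" refers to Lebesgue measure on its coordinates.

**Assumption 5.4 (genericity).**

- **(G1)** On almost every grid of each size, the values $f(z_{F_j})$ are algebraically independent over $\mathbb Q$. Here $j\in[d]$, $f\in\Phi_j$, and $z_{F_j}$ ranges over the projection of the grid.
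- **(G2)** Let $c\in S\subseteq[d]$, and let $a,b\in F_c\cap(S\cup U)$ be distinct and not both lagged. For no positive measurable weights $w_k$ is $\sum_kw_k(u)p_k(x_S\mid u)$ almost everywhere a finite sum $\sum_lA_lB_l$ with each $A_l$ free of $z_a$ and each $B_l$ free of $z_b$.

Linear Gaussian mechanisms with two or more parents violate (G1). In a nonparametric family, however, violations are exceptional.

**Proposition 5.5.** Fix any graph and targets. Let $\varphi$ be the uniform density if $J=[0,1]$ and the standard normal density if $J=\mathbb R$. Let $\Psi$ be its distribution function, applied coordinatewise. Consider mechanisms $\varphi(x_j)\,h(\Psi(z_{F_j}))$, where

$$h(y)=\sum_\alpha a_\alpha y^\alpha,\qquad \sum_\alpha|a_\alpha|2^{|\alpha|}<\infty,\qquad \int_0^1h\,dy_j=1,$$

and $h>0$ on the closed unit cube. These models form an open subset of a separable affine Banach space $\mathbb A$. Assumptions 5.3 and 5.4 hold outside a meagre set that is null for every Gaussian measure with full support in $\mathbb A$.

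For this family, bounding the norm of $h$ from above and its minimum from below gives an infinite-dimensional class satisfying Assumption 5.2.

### 5.3. Main result for identifiability

Fix a metric $\rho$ for locally uniform convergence. The theorem uses the non-explosion condition

$$\frac1T\sum_{t=1}^T\log(1+|u_{t-P+1}|)\le R, \tag{2}$$

which is automatic for large $R$ if $J=[0,1]$ or $P=1$.

**Theorem 5.6.** Let Assumptions 5.2–5.4 hold, and fix $\pi,R,\eta>0$. There is $\lambda_0>0$ with the following property. Take any $0<\lambda\le\lambda_0$, any $T$, and any index sequence in which each domain occurs at least $\pi T$ times among $t=1,\dots,T$. Outside an event of probability at most

$$2P\exp\big(-T\lambda^2/(64P)\big),$$

whenever (2) holds, every maximizer of (1) satisfies:

- **(a)** $\widehat{\mathcal G}$ is Markov equivalent to $\mathcal G^*$.
- **(b)** If the targets are 2-spread, then $\widehat K=K$.
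- **(c)** If the targets are 3-spread, then after relabelling, $\rho(\hat q_k,p_k)<\eta$ and $\widehat D_{kl}=I_k\cup I_l$ for all $k\ne l$. Moreover, $\widehat{\mathcal G}$ is $\mathcal I$-Markov equivalent to $\mathcal G^*$.

Only the truth must be generic; the competing candidates need not be.

Take $\lambda_T\to0$ with $T\lambda_T^2/\log T\to\infty$. If the frequency bound and (2) hold eventually, the Borel–Cantelli lemma gives almost sure consistency.

The thresholds two and three cannot be lowered.

**Theorem 5.7.** Suppose the ratios between mechanisms at the same node are bounded, as in Proposition 5.5. Let the indexes be independent and uniform on $[K]$.

- **(a)** If some $D^*_{kl}$ has no two non-nested nodes, then $K-1$ kernels that factorize over $\mathcal G^*$ generate the same process.
- **(b)** If some $D^*_{kl}$ has no three pairwise non-nested nodes, then infinitely many different sets of $K$ such kernels generate the same process.

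Consider the generic models of Proposition 5.5 on a forest-like graph. The domains are the unique shortest representation over $\mathcal G^*$, for all dynamics that give each domain positive frequency, **if and only if every $I_k\cup I_l$ contains three pairwise non-nested nodes**.

## 6. Examples

**Example 6.1 (faithfulness alone is insufficient).** Let $P=1$, $J=[0,1]$, $s_i=2x_i-1$ and $m=1+s_1s_2/2$.

The two domains $m(1\pm s_1/2)$ have graph $1\to2$ and targets $\emptyset,\{1\}$. Their only invariant conditional is that of $x_2$ given $x_1$, so they satisfy Assumptions 5.7–5.9 of Liu and Kuang (2023). The same holds for $m(1\pm s_2/2)$, with graph $2\to1$ and targets $\emptyset,\{2\}$.

The two $\mathcal I$-MECs are disjoint. With fair coin indexes, both models produce independent samples from $m$.

**Example 6.2 (four variables, any number of domains).** Take $1\to2\to3\to4$, an observational domain, and any number of domains with target $\{2,3,4\}$. The families $\{1,2\},\{2,3\},\{3,4\}$ are non-nested. Theorem 5.6 recovers every domain and the full DAG, although the MEC orients no edge.

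**Example 6.3 (forest-like graphs).** Every DAG without v-structures is forest-like. Indeed, let $a,b,c$ be distinct with $F_a,F_b\subseteq F_c$. Then $a$ and $b$ are adjacent, say $a\to b$. Each parent of $a$ is a parent of $c$, so it is adjacent to $b$, and by acyclicity it is a parent of $b$. Hence $F_a\subseteq F_b$.

A triangle-free graph in which each variable depends on its own past has no nested pairs. There the exact criterion is $|I_k\cup I_l|\ge3$.

## 7. Conclusion

The causal factorization can take the place of both a noise model and a model of the indexes. Several questions remain open. For graphs that are not forest-like, our necessary and sufficient conditions may differ. The constant $\lambda_0$ comes from compactness and is not explicit, and we give no efficient algorithm for maximizing (1). Indexes that react to past observations are not covered.

## References

Allman, E., Matias, C., and Rhodes, J. Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.*, 2009.

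Anandkumar, A., Hsu, D., Huang, F., and Kakade, S. Learning mixtures of tree graphical models. *NeurIPS*, 2012.

Balsells-Rodas, C., Matsui, T., Mediano, P., Wang, Y., and Li, Y. On the identifiability of regime-switching models with multi-lag dependencies. arXiv:2601.03325, 2026.

Brouillard, P., Lachapelle, S., Lacoste, A., Lacoste-Julien, S., and Drouin, A. Differentiable causal discovery from interventional data. *NeurIPS*, 2020.

Bürgisser, P., Clausen, M., and Shokrollahi, M. A. *Algebraic Complexity Theory*. Springer, 1997.

Gordon, S., Mazaheri, B., Rabani, Y., and Schulman, L. Causal inference despite limited global confounding via mixture models. *CLeaR*, 2023.

Hall, P. and Zhou, X.-H. Nonparametric estimation of component distributions in a multivariate mixture. *Ann. Statist.*, 2003.

Hu, Y. and Shum, M. Nonparametric identification of dynamic models with unobserved state variables. *J. Econometrics*, 2012.

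Hulsman, R., Balsells-Rodas, C., and Magliacane, S. Identifiable Markov switching models with instantaneous effects and exponential families. *ICML*, 2026.

Kallenberg, O. *Probabilistic Symmetries and Invariance Principles*. Springer, 2005.

Kruskal, J. Three-way arrays: rank and uniqueness of trilinear decompositions. *Linear Algebra Appl.*, 1977.

Kumar, A., Shiragur, K., and Uhler, C. Learning mixtures of unknown causal interventions. *NeurIPS*, 2024.

Liu, C. and Kuang, K. Causal structure learning for latent intervened non-stationary data. *ICML*, 2023.

Lovitz, B. and Petrov, F. A generalization of Kruskal's theorem on tensor decomposition. *Forum Math. Sigma*, 2023.

Mazaheri, B., Gordon, S., Rabani, Y., and Schulman, L. Causal discovery under latent class confounding. Preprint, 2023.

Meek, C. Strong completeness and faithfulness in Bayesian networks. *UAI*, 1995.

Pinelis, I. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.

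Verma, T. and Pearl, J. Equivalence and synthesis of causal models. *UAI*, 1990.

Yang, K., Katcoff, A., and Uhler, C. Characterizing and learning equivalence classes of causal DAGs under interventions. *ICML*, 2018.

## A. Detailed Proofs

Section A.1 proves uniqueness when the values of the mechanisms are treated as free variables. Section A.2 shows that (G1) justifies this treatment. Sections A.3 and A.4 deduce Theorem 5.6, and Sections A.5 and A.6 prove the remaining statements.

### A.1. Sums of products on a forest

Fix a finite forest order and subsets $I_1,\dots,I_K$ of it. For $j\in I_k$, attach to node $j$ a complex variable $\tau_{jk}$ ranging over a disc. All functions in this section are quotients of holomorphic functions. When variables are frozen, their values are chosen so that none of the finitely many nonzero numerators and denominators in use vanishes identically.

A *chain function* depends only on variables attached to one chain. A *product* is a nonzero product of chain functions. Put

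$$\mu_k=c_k\prod_{j\in I_k}\tau_{jk},\qquad c_k\in\mathbb C\setminus\{0\}.$$

**Lemma A.1.** If no $I_k\cup I_l$ with $k\ne l$ is a chain, then $Z=\sum_k\mu_k$ is not a sum of fewer than $K$ products.

*Proof.* If $I_k$ is not a chain, keep two of its variables at incomparable nodes and call them a *pair*. If $I_k$ is a nonempty chain, keep its top variable and call it a *single*. Freeze all other variables.

The singles lie at pairwise incomparable nodes, since otherwise two targets would lie in one chain. If some $I_k$ is empty, there is exactly one constant monomial and there are no singles. Order the variables at each node arbitrarily. This gives a forest order on the variables.

We eliminate the variables one at a time, always taking a maximal remaining variable $v$. To do so, apply an operator

$$\Lambda h=\alpha\,h|_{v=v_0}+(1-\alpha)\,h|_{v=v_1},$$

where $\alpha$ depends only on variables below $v$. This operator fixes functions free of $v$. Every product has the form $gq'$, with $g$ a function of the variables $\le v$ and $q'$ a product free of $v$. So $\Lambda$ sends it to $(\Lambda g)q'$, which is a product or zero.

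Call a remaining variable *pending* if its partner has been eliminated. When $v$ is pending, choose a constant $\alpha$ with $\Lambda v=0$. Whatever choices are made in the other steps, the current function has the form

$$Z=(\text{untouched monomials})+\sum_{y\text{ pending}}y\,b_y+\sum_{s\text{ eliminated single}}a_s. \tag{3}$$

Here $b_y$ depends only on variables below the partner of $y$, and $a_s$ only on variables below $s$. To check this, note that $\Lambda$ preserves these dependence restrictions. Eliminating a single, or the first member of a pair, creates a term of the stated form. Eliminating a pending $y$ removes $yb_y$, because $b_y$ is free of $y$.

Now let $v$ be non-pending. We claim that $Z$ depends on $v$. Apply $\prod_{y\text{ pending}}(1-y\partial_y)$ to (3). This removes the middle sum, fixes the untouched monomials, and preserves the restriction on each $a_s$. Next differentiate once in each variable of the monomial containing $v$. No $a_s$ involves a remaining single or both members of a pair, so the result is a nonzero constant. All these operators commute, and hence $\partial_vZ\ne0$.

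Some product $gq'$ in the current representation therefore has $g$ depending on $v$. Choose $v_0,v_1$ so that its restrictions $g_0,g_1$ differ, and take $\alpha=g_1/(g_1-g_0)$. Then $\Lambda g=0$, and that product disappears.

Thus every nonconstant monomial accounts for at least one product. If there is a constant monomial, then (3) ends as that nonzero constant, so one more product remains. ∎

**Lemma A.2.** Suppose every $I_k\cup I_l$ with $k\ne l$ contains three pairwise incomparable nodes. If $\sum_k\mu_k$ is a sum of at most $K$ products, then these products are $\mu_1,\dots,\mu_K$.

*Proof.* By Lemma A.1 there are exactly $K$ products $Q_1,\dots,Q_K$. We induct on the number of nodes. The case $K\le1$, which includes the case of no nodes, is trivial.

Let $j$ be maximal, and let $\mathbb K$ be the field of functions of the variables at nodes strictly below $j$. Write $Q_l=g_lQ'_l$, where $g_l$ involves only nodes $\le j$ and $Q_l'$ is a product free of node $j$. Put $t_k=\tau_{jk}$ if $j\in I_k$, and $t_k=1$ otherwise. Let $W$ be the $\mathbb K$-span of all $t_k$ and $g_l$.

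Freezing the variables at $j$ gives $\mathbb K$-linear functionals on $W$. They have no common kernel, so they span its dual. Hence every functional $\theta:W\to\mathbb K$ satisfies

$$\sum_k\theta(t_k)\,\mu_k/t_k=\sum_l\theta(g_l)\,Q'_l .$$

Now freeze the variables below $j$. The nodes $\le j$ form a chain, so removing them leaves two incomparable nodes in each $I_k\cup I_l$. Lemma A.1 gives

$$\#\{k:\theta(t_k)\ne0\}\le\#\{l:\theta(g_l)\ne0\}.$$

Let $\ell$ be a line in $W$. Since $\mathbb K$ is infinite, some $\theta$ vanishes on $\ell$ and on no $t_k$ or $g_l$ outside $\ell$. It follows that $\#\{k:t_k\in\ell\}\ge\#\{l:g_l\in\ell\}$. Both counts sum to $K$ over all lines, so equality holds for every line.

After relabelling, and moving factors from $\mathbb K$ into $Q'_l$, we have $g_k=t_k$. Comparing coefficients of $\tau_{jk}$ gives $Q_k=\mu_k$ whenever $j\in I_k$. The remaining monomials and products are equal in number, have equal sums, and do not involve $j$. Delete $j$ and apply the induction hypothesis. ∎

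### A.2. From densities to free variables

**Lemma A.3.** Assume (G1). Let $H$ be a finite collection of real measurable functions $h(z_{C_h})$, with $C_h\subseteq V$. For almost every $z$ there is a field $\Bbbk\subseteq\mathbb R$ such that:

1. the numbers $f(z)$, for $f\in\bigcup_j\Phi_j$, are algebraically independent over $\Bbbk$;
2. each $h(z)$ is algebraic over $\Bbbk\big(f(z):f\in\Phi_j,\ F_j\subseteq C_h\big)$.

*Proof.* Add the mechanisms to $H$. Draw independent points $z_v^i$, for $v\in V$ and $i\in\mathbb N=\{0,1,\dots\}$, from a positive density on $J$.

An *entry* is a value $h((z_v^{i_v})_{v\in C_h})$, and its *pattern* is $\{v\in C_h:i_v=0\}$. Let $E_S$, $E_{<S}$ and $E_{\not\supseteq S}$ be the sets of entries whose pattern equals $S$, is a proper subset of $S$, and does not contain $S$, respectively. Write $\operatorname{td}(A/B)$ for the transcendence degree of $\mathbb Q(A,B)$ over $\mathbb Q(B)$. It is measurable, being determined by countably many polynomial equations.

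*Step 1.* Almost surely, every finite $A\subseteq E_S$ satisfies

$$\operatorname{td}(A/E_{<S})=\operatorname{td}(A/E_{\not\supseteq S}). \tag{4}$$

The left side is at least the right side. For each $v\notin S$, reindex the sample by a bijection $\mathbb N\to\mathbb N\setminus\{0\}$ that fixes the indexes used in $A$. This preserves the law of the sample, fixes $A$, and carries $E_{\not\supseteq S}$ onto $E_{<S}$. So the two sides have the same expectation, which proves (4).

*Step 2.* Let $S=F_j$ and $A=\{f(z^0):f\in\Phi_j\}$. We show that $A$ is almost surely algebraically independent over $E_{<S}$.

Fix a finite $B\subseteq E_{<S}$. For each $v\in S$, replace the index $0$ by one of $n$ fresh indexes. This gives $n^{|S|}$ copies $(A_\iota,B_\iota)$, each with the law of $(A,B)$. The union of the $A_\iota$ is algebraically independent by (G1). The union of the $B_\iota$ has at most $|B|n^{|S|-1}$ entries. Therefore

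$$|\Phi_j|\,n^{|S|}\le|B|\,n^{|S|-1}+\sum_\iota\operatorname{td}(A_\iota/B_\iota).$$

Taking expectations and letting $n\to\infty$ gives $\operatorname{td}(A/B)=|\Phi_j|$ almost surely.

*Step 3.* For each $S$, choose a maximal subset $B_S\subseteq E_S$ that is algebraically independent over $E_{<S}$. If $S$ is a family, choose it to contain the set $A$ of Step 2. Distinct nodes have distinct families, by acyclicity.

List the sets $S$ by increasing size. Then (4) shows that $\bigcup_SB_S$ is algebraically independent over $\mathbb Q$. By induction on $|S|$, the entries of $E_S$ are algebraic over $\bigcup_{S'\subseteq S}B_{S'}$.

Let $\Bbbk$ be generated by all the chosen elements other than the mechanism values at $z^0$. Both claims hold at $z=z^0$. ∎

We also use the following fact. Let $a\in\mathbb R^n$ have coordinates algebraically independent over $\Bbbk$. Let $\mathcal O$ be the ring of holomorphic germs at $a$ that are algebraic over $\Bbbk(\tau_1,\dots,\tau_n)$.

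Evaluation at $a$ is injective on $\mathcal O$. Indeed, a nonzero germ satisfies a polynomial equation over $\Bbbk[\tau]$ with nonzero constant term, and that term does not vanish at $a$.

Moreover, a number algebraic over $\Bbbk(a_i:i\in C)$ is the value of a germ in $\mathcal O$ that depends only on $(\tau_i)_{i\in C}$. This follows from the implicit function theorem, applied to its minimal polynomial.

### A.3. Identification in the population

**Proposition A.4.** Let Assumptions 5.2–5.4 hold. Let a candidate with $r\le r^*$ satisfy

$$\sum_{k=1}^Kw_k(u)p_k(x\mid u)=\sum_{l=1}^{K'}w'_l(u)q_l(x\mid u)\quad\text{a.e.}, \tag{5}$$

for measurable $w_k>0$ and $w_l'\ge0$. Then it satisfies (a)–(c) of Theorem 5.6, with $q_k=p_k$ in (c).

*Proof.* **(a)** Let $a,b$ be non-adjacent in $\mathcal G$ and not both lagged. Name them so that $b\in[d]$ and $a$ is not a descendant of $b$ in $\mathcal G$. Put $S=(\{a,b\}\cup\mathrm{Pa}_b)\cap[d]$. Then

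$$w'_l(u)q_l(x_S\mid u)=q_l(x_b\mid z_{\mathrm{Pa}_b})\cdot w'_l(u)q_l(x_{S\setminus\{b\}}\mid u).$$

The first factor is free of $z_a$ and the second is free of $z_b$. By (5) and (G2), no $c\in S$ has $a,b\in F_c$.

In particular, $a$ and $b$ are non-adjacent in $\mathcal G^*$. So the skeleton of $\mathcal G$ contains that of $\mathcal G^*$, and $r\le r^*$ makes them equal.

Suppose $a\to c\leftarrow b$ is a v-structure of $\mathcal G^*$, with $a,b$ as above. Then $c\notin S$, so $b\to c$ in $\mathcal G$. Since $a$ is not a descendant of $b$, also $a\to c$ in $\mathcal G$. V-structures with two lagged parents are determined by the skeleton. So $\mathcal G$ has every v-structure of $\mathcal G^*$, and $r\le r^*$ excludes any others. This proves (a), and it follows that $K'\le K$.

**(b)** DAGs with the same skeleton and v-structures have the same Markov densities (Verma & Pearl, 1990). Giving $u$ a positive product density, we conclude that $q_l=\prod_jg_{jl}(z_{F_j})$ almost everywhere, for positive measurable $g_{jl}$.

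Apply Lemma A.3 to the $g_{jl}$, $w_k$ and $w'_l$, at a point $z$ where (5) and these factorizations hold. Replace each factor in (5) by its germ, with one variable for each true mechanism. The identity persists because evaluation is injective.

The weights become constants, since $U$ contains no family. The germ of $g_{jl}$ involves only nodes nested in $j$, so it is a chain function for the forest order of Definition 5.1. Set the variables of the observational mechanisms to their values at $z$, and discard terms with $w_l'(u)=0$.

We now have $\sum_k\mu_k$ written as a sum of at most $K'$ products. For 2-spread targets, Lemma A.1 gives $K'\ge K$.

**(c)** For 3-spread targets, apply Lemma A.2 and evaluate at the base point. For each $k$ this gives

$$\prod_l\big(w'_l(u)q_l(x\mid u)-w_k(u)p_k(x\mid u)\big)=0\quad\text{a.e.}$$

For almost every $u$, analyticity in $x$ forces one factor to vanish identically. Integrating that factor gives $w'_l(u)=w_k(u)>0$, so $q_l(\cdot\mid u)=p_k(\cdot\mid u)$. A single $l$ works on a set of contexts of positive measure, and analyticity gives $q_l=p_k$ everywhere. The $p_k$ are distinct by (G1), so we can relabel to have $q_k=p_k$.

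If $j\notin D_{kl}$, then $p_k$ and $p_l$ have the same conditional of $x_j$ given $\mathrm{Pa}_j\cup U$. By Assumption 5.3, this set separates $j$ from $\zeta$ in $(\mathcal G^*)^{kl}$. Hence $D^*_{kl}\subseteq D_{kl}$, and $r\le r^*$ forces equality.

It remains to compare unshielded triples $\zeta\to c-j$. If $j$ is lagged, then $c$ is a collider in both graphs. Otherwise $\mathrm{Pa}_j\cup U$ separates $j$ from $\zeta$ in both graphs. In each of them, $c$ is therefore a collider exactly when $c\notin\mathrm{Pa}_j$. Together with (a), this shows that the augmented graphs have the same skeleton and v-structures. ∎

### A.4. Proof of Theorem 5.6

**Compactness.** For a fixed structure $(K',\mathcal G,\Pi)$, the candidates form a closed subset of $\mathcal F^{K'}$. Indeed, by Scheffé's lemma, convergence of kernels gives $L^1$ convergence of all their marginals at each context. Each defining identity involves at most two contexts, and passes to the limit along an almost everywhere convergent subsequence.

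Suppose $q^i\to q$ and $M_i\in\mathcal M(q^i)$. Along a subsequence the weights converge vaguely. For each test function $\psi$, the functions $u\mapsto\int\psi(u,x)q_l^i(x\mid u)\,dx$ converge uniformly and have a common compact support. So along that subsequence $M_i$ converges in $\|\cdot\|$ to a member of $\mathcal M(q)$. In particular, (1) is upper semicontinuous and has a maximizer.

**A uniform gap.** Define

$$\widetilde M_T=\frac1T\sum_{t=1}^T\operatorname{Law}\big((u_t,x_t)\mid x_s,\ s\le t-P\big)\in\mathcal M(p).$$

We claim there is $\Delta\in(0,1]$ such that, under the frequency bound and (2), every candidate with $r\le r^*$ and $\operatorname{dist}(\widetilde M_T,\mathcal M(q))\le\Delta$ satisfies (a)–(c).

Otherwise, take a sequence of counterexamples with distances tending to zero. Pass to a subsequence on which the structure is fixed and the kernels converge.

For a word $\omega\in[K]^P$, let $\sigma_\omega$ be $T^{-1}\sum_t\delta_{u_{t-P+1}}$, summed over the $t$ with $(e_{t-P+1},\dots,e_t)=\omega$. These measures are tight by (2), so we may assume they converge weakly to limits $\bar\sigma_\omega$. The kernels are continuous in total variation as functions of the context. Hence $\widetilde M_T$ converges to the measure with density $\sum_kw_k(u)p_k(x\mid u)$, where

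$$w_k(u)=\sum_{\omega:\ \omega_P=k}\int p_\omega(u\mid v)\,\bar\sigma_\omega(dv).$$

Here $p_\omega(u\mid v)>0$ is the density of $P-1$ steps from context $v$ under domains $\omega_1,\dots,\omega_{P-1}$. It equals one if $P=1$. The measures in this sum have total mass at least $\pi$, so $w_k>0$.

The limit measure lies in $\mathcal M(q)$ for the limit candidate. Its $u$-marginal has a density, so the candidate's weights have densities too. Thus (5) holds. By Proposition A.4, the members of the subsequence eventually satisfy (a)–(c). This contradiction proves the claim.

**Concentration.** Split the summands of $\widehat M_T-\widetilde M_T$ by the residue of $t$ modulo $P$. Each class consists of martingale differences in a Hilbert space, of norm at most $2$. The average of $m$ such differences has norm at least $\varepsilon$ with probability at most $2e^{-m\varepsilon^2/8}$ (Pinelis, 1994, Theorem 3.5).

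For $T\ge P$, each class has at least $T/(2P)$ terms. So $\|\widehat M_T-\widetilde M_T\|<\lambda/2$ outside an event of the stated probability. For $T<P$ and $\lambda\le1$, the stated bound exceeds one.

**Conclusion.** On the good event, the truth has score greater than $-\lambda/2-\lambda r^*$. A maximizer therefore satisfies

$$\operatorname{dist}(\widehat M_T,\mathcal M(\hat q))+\lambda\hat r<\lambda/2+\lambda r^*.$$

Since $\hat r$ is a positive integer, $\hat r\le r^*$ and $\operatorname{dist}(\widetilde M_T,\mathcal M(\hat q))<\lambda r^*$. Take $\lambda_0=\Delta/r^*$. ∎

### A.5. Proof of Theorem 5.7

Let $F_{j_1}\subset\dots\subset F_{j_m}$ be a nesting chain. Let $\alpha_i$ and $\alpha'_i$ be the products of the mechanisms at $j_1,\dots,j_i$ in domains $k$ and $l$, with $\alpha_0=\alpha_0'=1$.

Put $\gamma_i=(1-s)\alpha_i+s\alpha'_i$. Since the ratios are bounded, every $\gamma_i$ is positive for $s$ in a neighbourhood of $[0,1]$. The quotient $\gamma_i/\gamma_{i-1}$ depends only on $z_{F_{j_i}}$. It integrates to one in $x_{j_i}$, because by acyclicity $\alpha_{i-1}$ and $\alpha'_{i-1}$ are free of $x_{j_i}$. So $\gamma_m$ is again a product of valid mechanisms on this chain.

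**(a)** Here $D^*_{kl}$ is a chain. Taking $s=1/2$ shows that $(p_k+p_l)/2$ factorizes over $\mathcal G^*$. Use it in place of the two domains, with probability $2/K$.

**(b)** By Dilworth's theorem, $D^*_{kl}$ splits into a nonempty chain and a second, possibly empty, chain. Write $p_k=\chi\alpha\beta$ and $p_l=\chi\alpha'\beta'$, where $\chi$ collects the shared mechanisms and the other factors correspond to the two chains. Define

$$q_\pm=\chi\Big(\frac{\alpha+\alpha'}2\pm s\,\frac{\alpha-\alpha'}2\Big)\Big(\frac{\beta+\beta'}2\pm\frac1s\,\frac{\beta-\beta'}2\Big).$$

For $s$ near one, these are positive kernels that factorize over $\mathcal G^*$, and $q_++q_-=p_k+p_l$. The mechanism of $q_+$ at the bottom of the first chain is an injective function of $s$. So these replacements give infinitely many different sets of kernels.

In both parts the averaged kernel is unchanged. With independent indexes, it determines the law of the process given the initial context. ∎

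### A.6. Proof of Proposition 5.5

Consider a polynomial with rational coefficients in the values of mechanisms and of marginals $p_k(x_S\mid u)$, at specified positions in a finite grid. Call it *universal* if it vanishes for all grids and all models in the family.

For each non-universal polynomial, fix a grid on which it is a nonzero continuous polynomial function on $\mathbb A$. Its zero set is closed, nowhere dense, and null for every Gaussian measure of full support. Remove these countably many zero sets.

In a remaining model, a polynomial that vanishes on a positive-measure set of grids vanishes on all grids, by analyticity. It is then universal. So on almost every grid, only universal relations hold. By polynomial approximation, universal relations also hold in all models with continuous, nonnegative, normalized functions $h$.

**(G1).** The values of positive continuous mechanisms at finitely many distinct points can be perturbed independently. So the only universal relation among these values is zero.

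**(G2).** Take a grid with $n$ values of $z_a$, $n$ values of $z_b$, and one value of every other variable. Let $m_k(i,i')$ be the resulting values of $p_k(x_S\mid u)$.

Choose any positive numbers $\xi_{ii'}$. Multiply every mechanism at $c$ by the same positive continuous function of $(z_a,z_b,z_c)$, and renormalize. Let this function equal $\xi_{ii'}$ at the grid points and equal one outside a thin neighbourhood of the grid values of $z_c$. Shrink the neighbourhood, keeping the function bounded above and away from zero. The normalizers tend to one, and each $m_k(i,i')$ tends to $\xi_{ii'}m_k(i,i')$.

Universal relations thus survive an arbitrary rescaling of the $m_1(i,i')$ that fixes all the ratios $m_k/m_1$. It follows that, on almost every grid, the $n^2$ numbers $m_1(i,i')$ are algebraically independent over the field generated by those ratios.

Suppose (G2) fails, with a sum of $L$ terms. On almost every grid,

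$$m_1=\frac{\sum_lA_lB_l}{\sum_kw_k\,m_k/m_1}.$$

Each $A_l$ and $B_l$ takes at most $n$ values on the grid. So does each $w_k$, since at most one of $a,b$ is lagged. Hence $n^2\le(2L+K)n$, which is false for large $n$.

**Assumption 5.3.** Equality of two conditionals is a polynomial relation among marginals. Suppose $j$ and $\zeta$ are d-connected given $C\cup U$ in $(\mathcal G^*)^{kl}$.

Every DAG admits a positive binary distribution whose conditional independences are exactly its d-separations (Meek, 1995). Take one for $(\mathcal G^*)^{kl}$, and let the two values of $\zeta$ define domains $k$ and $l$. Represent the binary values by two continuous densities with disjoint supports. Let each mechanism depend on its parents continuously, and constantly on each of these supports.

The resulting continuous model violates the relation. So the relation is not universal, and it fails in every remaining model. ∎
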